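# Polyak-Ruppert Averaged Q-learning on Continuous Spaces: Efficiency, a Phase Transition, and Inference for the Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze synchronous Q-learning with step sizes $t^{-\alpha}$ and Polyak-Ruppert averaging when states and actions may be continuous. If the optimal action is almost everywhere unique, the partial sums of the iterates, centered by a deterministic maximization bias, converge in the supremum norm to a Brownian motion with the efficient covariance. No gap, margin or regularization is needed. We determine the size of the bias and find that the classical range $\alpha\in(1/2,1)$ breaks down. With finitely many states and continuous actions, averaging is typically efficient if and only if $\alpha>3/4$. For scalar actions we also prove a functional central limit theorem for the averaged *greedy policies*, which gives online inference for the optimal policy. At $\alpha=3/5$ their error is $T^{-2/5+o(1)}$, matching a minimax lower bound, whereas solving the empirical MDP gives only $T^{-1/3}$.

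## 1 INTRODUCTION

Averaging the iterates of a stochastic approximation makes it efficient for every step-size exponent $\alpha\in(1/2,1)$, provided the mean field is smooth enough (Ruppert, 1988; Polyak and Juditsky, 1992). Li et al. (2023) carried this principle over to tabular Q-learning (Watkins, 1989). They proved a functional central limit theorem (functional CLT), showed that its covariance is the semiparametric efficiency bound, and derived online confidence intervals.

Their theory rests on the Lipschitz condition
$$\|(P^{\pi_Q}-P^{\pi^*})(Q-Q^*)\|_\infty\le L\|Q-Q^*\|_\infty^2, \tag{1}$$
where $\pi_Q$ is greedy for $Q$. In a finite MDP, (1) follows from a positive gap between the best and second-best actions. When the action is a price, a dose or a service rate, there is no gap, and (1) fails even in the simplest examples. It is then unclear whether averaged Q-learning is efficient, or even asymptotically normal.

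We answer this question with three results.

1. **The fluctuations remain efficient.** A functional CLT holds in function space under almost-everywhere uniqueness of the optimal action (Theorem 3.1). To first order, the maximum contributes only a deterministic shift.
2. **The shift creates a phase transition.** If the action gap grows with exponent $p$ and the noise has roughness $\beta$, the critical step-size exponent is $1-\beta/p$ (Theorem 4.1). With discrete states and a quadratic optimum it equals $3/4$. Below it, the coverage of the usual confidence interval can tend to zero.
3. **Averaging policies beats solving the empirical MDP.** The average of the greedy actions is asymptotically normal and converges polynomially faster than the model-based action (Theorem 5.1). Its best exponent cannot be improved (Theorem 5.2).

Two ideas drive the proofs. First, the nonlinear remainder is too large to discard, so we show that it concentrates around its mean. Second, we control the bias of a greedy action by an approximate translation invariance of the local noise, proved by thinning and Jensen's inequality.

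**Paper organization.** Section 2 sets up the problem, Sections 3–5 state the results, and Section 6 discusses their limits. Related work and all proofs are in the appendix.

## 2 PRELIMINARIES

**MDPs with a simulator.** The state and action spaces $\mathcal S,\mathcal A$ are compact, possibly finite, subsets of Euclidean spaces. Write $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^d$ and $H=(1-\gamma)^{-1}$ with $\gamma\in(0,1)$. A random seed $\xi$ determines a reward $R(x,\xi)\in[0,1]$ and a next state $F(x,\xi)\sim P(\cdot|x)$ at every $x\in\mathcal X$. In the tabular generative model, $\xi$ lists one draw per pair. On a continuum, nearby pairs share random numbers.

Let $Q^*,V^*$ be the optimal value functions, $\pi^*$ an optimal deterministic policy, and $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. Define
$$(P^*Q)(x)=\int Q(s,\pi^*(s))\,P(ds|x),\qquad G=I-\gamma P^*.$$
The supremum norm is $\|\cdot\|$. All suprema and selections below are assumed measurable.

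**Averaged Q-learning.** Given i.i.d. seeds $\xi_t$, put $R_t=R(\cdot,\xi_t)$ and $P_tV=V(F(\cdot,\xi_t))$. From a deterministic $Q_0$ with values in $[0,H]$, iterate
$$Q_t=(1-\eta_t)Q_{t-1}+\eta_t(R_t+\gamma P_tV_{t-1}),\qquad V_t(s)=\sup_aQ_t(s,a), \tag{2}$$
with $\eta_t=t^{-\alpha}$ and $\alpha\in(1/2,1)$. The average and the partial-sum process are
$$\bar Q_T=\frac1T\sum_{t=1}^TQ_t,\qquad \phi_T(r)=\frac1{\sqrt T}\sum_{t=1}^{\lfloor Tr\rfloor}(Q_t-Q^*),\quad r\in[0,1].$$

**Bellman noise and maximization bias.** The Bellman noise is $Z_t=R_t+\gamma P_tV^*-Q^*$, with generic copy $Z$. The overshoot of the maximum and the bias it causes are
$$\rho_t(s)=V_t(s)-Q_t(s,\pi^*(s))\ge0,\qquad b_t=\gamma G^{-1}P\,\mathbb E\rho_t\ge0.$$

**Example 2.1.** Let $\mathcal S=\{0,1\}$, $\mathcal A=[0,1]$, $p>1$, and let $\xi$ be uniform on $[0,1]$. Set
$$F(s,a,\xi)=\mathbf 1\{\xi\le(1+a)/3\},\qquad R(s,a)=\tfrac s2+\tfrac\gamma6(1-a)+\tfrac14\big(1-|a-\tfrac12|^p\big).$$
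Then $V^*(1)-V^*(0)=1/2$ and $\mathrm{gap}(s,a)=|a-1/2|^p/4$. The optimal policy is unique, yet (1) fails. Indeed, raising $Q^*$ by $\varepsilon$ in both states at one action with gap in $(0,\varepsilon)$ makes the left side of (1) equal to $\varepsilon$.

## 3 FUNCTIONAL CENTRAL LIMIT THEOREM WITHOUT A GAP

We use three assumptions. The first lets the simulator jump, provided it rarely jumps in any given small ball. The second concerns the transition law and follows from the first when $\mathcal S$ is finite. The third allows decision boundaries in the state space and imposes no rate.

**Assumption 3.1.** There is $K\ge1$ such that, for every ball in $\mathcal X$ of radius $h$, with probability at least $1-Kh$ its image under $x\mapsto(R(x,\xi),F(x,\xi))$ has diameter at most $Kh$.

**Assumption 3.2.** For some probability measure $\nu$ and all $x,x'$, we have $P(\cdot|x)\le K\nu$ and $\|P(\cdot|x)-P(\cdot|x')\|_{\rm TV}\le K|x-x'|$.

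**Assumption 3.3.** The optimal action is unique at $\nu$-almost every state.

Let $\mathbb B$ be the centered Gaussian process on $[0,1]\times\mathcal X$ with covariance $\min(r,r')\,\mathbb EZ(x)Z(x')$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3,*
$$\mathbb E\max_{k\le T}\Big\|\sum_{t=1}^k(Q_t-Q^*-b_t)-G^{-1}\sum_{t=1}^kZ_t\Big\|=o(\sqrt T). \tag{3}$$
*Consequently, in $\ell^\infty([0,1]\times\mathcal X)$,*
$$\phi_T(r)-\frac1{\sqrt T}\sum_{t=1}^{\lfloor Tr\rfloor}b_t\ \overset w\to\ G^{-1}\mathbb B(r).$$

**Corollary 3.1.** *Under the same assumptions, let the law of $\xi$ be unknown and unrestricted. Then $(G^{-1}Z)(x)$ is the efficient influence function for $Q^*(x)$. The estimator $\bar Q_T(x)$ is regular and efficient if and only if $\sum_{t\le T}b_t(x)=o(\sqrt T)$.*

**Comparison with previous CLTs.** Polyak and Juditsky (1992) and Li et al. (2023) bound the nonlinear remainder in absolute value and discard it. Here its sum can be much larger than $\sqrt T$. The Banach-space theory of Dippon and Walk (2006) treats linear problems, and Mou et al. (2022) analyze a variance-reduced recursion. Theorem 3.1 concerns the unmodified update (2).

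**Proof sketch.** Uniqueness gives $\rho_t(s)=o(\sqrt{\eta_t})$, with no rate. Update (2) contracts along every sample path, so it forgets its past after about $1/\eta_t$ steps. The variance of $\sum_{t\le T}\rho_t(s)$ is therefore $\sum_to(\eta_t)/\eta_t=o(T)$.

## 4 THE CRITICAL STEP-SIZE EXPONENT

The bias depends on how fast the gap grows and on how rough the noise is as a function of the action.

**Assumption 4.1.** There are $\beta\in[1/2,1)$, $p>2\beta$ and $c:\mathcal S\to(0,1]$ such that:

- (a) $\mathbb E\sup_{|a'-a|\le h}|Z(s,a')-Z(s,a)|^2\le Kh^{2\beta}$ for all $s,a,h$;
- (b) $\mathrm{gap}(s,a)\ge c(s)|a-\pi^*(s)|^p$ for all $a$ and $\nu$-almost all $s$, with $\int c^{-\beta/(p-\beta)}d\nu<\infty$.

Assumptions 3.1 and 3.2 imply (a) with $\beta=1/2$, after enlarging $K$. Define
$$\theta=\frac p{2(p-\beta)}\in(\tfrac12,1),\qquad \alpha^*=\frac1{2\theta}=1-\frac\beta p .$$

**Theorem 4.1.** *Let Assumptions 3.1, 3.2 and 4.1 hold, and write $a^*=\pi^*(s)$. Limits in $h$ are as $h\downarrow0$.*

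*(i) We have $\|b_t\|=O(\eta_t^\theta)$. Hence for $\alpha>\alpha^*$, $\phi_T\overset w\to G^{-1}\mathbb B$ and $\bar Q_T$ is efficient.*

*(ii) Fix $x$. Suppose each $s$ in a set of positive $P(\cdot|x)$-probability has a direction $u$ with $a^*+hu\in\mathcal A$ for small $h$, and*
$$\mathrm{gap}(s,a^*+hu)=O(h^p),\qquad \liminf h^{-2\beta}\,\mathrm{Var}\big(Z(s,a^*+hu)-Z(s,a^*)\big)>0.$$
*Then $b_t(x)\asymp\eta_t^\theta$, and $\bar Q_T(x)$ is efficient if and only if $\alpha>\alpha^*$.*

*(iii) Suppose that for $\nu$-almost every $s$ the action $a^*$ is interior, $h^{-p}\mathrm{gap}(s,a^*+hu)\to g_s(u)$ uniformly on compact sets, and*
$$h^{-2\beta}\,\mathrm{Var}\big(Z(s,a^*+hu)-Z(s,a^*+hv)\big)\to\Sigma_s(u,v).$$
*Let $W_s$ be the continuous centered Gaussian process with $W_s(0)=0$ and increment variances $\Sigma_s$. Then*
$$\|\eta_t^{-\theta}b_t-b\|\to0,\quad\text{where}\quad b=\gamma G^{-1}P\mu,\qquad \mu(s)=\mathbb E\sup_u\big\{W_s(u)/\sqrt2-g_s(u)\big\}.$$
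*If $\alpha=\alpha^*$, then $\phi_T(r)\overset w\to G^{-1}\mathbb B(r)+2\sqrt r\,b$. If $\alpha<\alpha^*$, then uniformly and in probability,*
$$T^{\alpha\theta-1/2}\phi_T(r)\to\frac{r^{1-\alpha\theta}}{1-\alpha\theta}\,b. \tag{4}$$

For a scalar action with $g_s(u)=\kappa u^2/2$ and $\Sigma_s(u,v)=\sigma^2|u-v|$, Brownian scaling gives $\mu(s)=0.996\ldots\times(\sigma^4/4\kappa)^{1/3}$. The numerical constant is from Janson et al. (2010). Example 2.1 has $\alpha^*=1-1/(2p)$, so no $\alpha<1$ is efficient for all $p$.

The next corollary describes the two common situations. Its second part shows that with discrete states, no choice of simulator restores the classical range.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold, with $\mathrm{gap}(s,a)\ge c(s)|a-\pi^*(s)|^2$ for $\nu$-almost all $s$ and $\nu(c\le u)\le Ku$ for all $u>0$.*

*(i) If $\mathcal A$ is finite, or $(R,F)$ is uniformly Lipschitz in $a$, then $\bar Q_T$ is efficient for every $\alpha\in(1/2,1)$.*

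*(ii) Let $\mathcal S$ be finite, $R$ deterministic, and $R$ and $P$ twice continuously differentiable in $a$. Suppose some state $s$ with $P(s|x)>0$ has an interior optimal action at which $\nabla_aR\ne0$. Then, for every simulator satisfying Assumption 3.1, $\bar Q_T(x)$ is efficient if and only if $\alpha>3/4$.*

The condition $\nabla_aR\neq0$ says that the optimal action gives up some immediate reward for future value.

### 4.1 Online Statistical Inference

Random scaling (Lee et al., 2022; Li et al., 2023) uses, at a fixed $x$, the statistic
$$\mathcal T_T=\phi_T(1)\Big/\Big(\int_0^1\{\phi_T(r)-r\phi_T(1)\}^2dr\Big)^{1/2}. \tag{5}$$
If $\alpha>\alpha^*$ and $(G^{-1}Z)(x)$ has positive variance, $\mathcal T_T$ has its usual pivotal limit.

In the setting of (4) with $b(x)>0$, put $e=\alpha\theta$. Integrating $(r^{1-e}-r)^2$ gives
$$\mathcal T_T^2\ \overset{\mathbb P}\to\ \frac{3(3-2e)(3-e)}{2e^2}.$$
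Take $\theta=2/3$ and the 95% critical value $6.753$. The coverage then tends to $0$ for $\alpha<\alpha_0\approx0.64$ and to $1$ for $\alpha_0<\alpha<3/4$.

## 5 AVERAGING THE GREEDY POLICIES

Let $\pi_t(s)$ maximize $Q_t(s,\cdot)$ to within $\eta_t^2$, and set $\bar\pi_T(s)=T^{-1}\sum_{t\le T}\pi_t(s)$. We consider finitely many states, a scalar action and sampling by inversion.

**Assumption 5.1.** $\mathcal S$ is finite, $\mathcal A=[0,1]$, $R$ is deterministic, and $R$ and $P$ are three times continuously differentiable in $a$. At every state, $\mathrm{gap}(s,a)\ge c|a-\pi^*(s)|^2$ for some $c>0$.

For each $s$, list its possible successors $s_1,\dots,s_n$ and put $C_k(a)=\sum_{i\le k}P(s_i|s,a)$. The simulator returns $s_k$ if $C_{k-1}(a)<\xi(s)\le C_k(a)$, where each $\xi(s)$ is uniform on $[0,1]$.

At the state $s$ of interest, $a^*=\pi^*(s)$ is interior, all $P(s_i|s,a^*)$ are positive, $C_k'(a^*)\ne0$ for $k<n$, and
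$$\sigma^2:=\gamma^2\sum_{k<n}|C_k'(a^*)|\,\{V^*(s_k)-V^*(s_{k+1})\}^2>0.$$

This implies the earlier assumptions with $p=2$ and $\beta=1/2$. Put $\kappa=-\partial_a^2Q^*(s,a^*)>0$. For independent two-sided standard Brownian motions $B,B'$, define
$$\chi_\tau=\arg\max_u\big\{e^{-\tau}B(u)+\sqrt{1-e^{-2\tau}}B'(u)-u^2\big\}.$$
The maximizer is almost surely unique and has Chernoff's (1964) distribution.

**Theorem 5.1.** *Under Assumption 5.1, for every $\alpha\in(1/2,1)$ and $\varepsilon>0$,*
$$\mathbb E|\bar\pi_T(s)-a^*|\le C\big(T^{-1/2+\alpha/6}+T^{-2\alpha/3+\varepsilon}\big). \tag{6}$$
*If $\alpha>3/5$, then*
$$\psi_T(r):=T^{-1/2-\alpha/6}\sum_{t=1}^{\lfloor Tr\rfloor}(\pi_t(s)-a^*)\ \overset w\to\ \varsigma\,B(r^{1+\alpha/3}),$$
*where*
$$\varsigma^2=\frac6{3+\alpha}\Big(\frac{2\sigma^2}{\kappa^2}\Big)^{2/3}\int_0^\infty\mathbb E\chi_0\chi_\tau\,d\tau\in(0,\infty).$$

Replacing $\phi_T$ by $\psi_T$ in (5) gives a statistic whose limit law depends only on $\alpha$. It yields confidence intervals for the optimal action without estimating $\sigma$ or $\kappa$.

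**Comparison with model-based learning.** The two usual ways to extract a policy are slower.

**Proposition 5.1.** *Under Assumption 5.1, let $\hat Q$ be the optimal Q-function of the empirical MDP built from $\xi_1,\dots,\xi_T$, or let $\hat Q=\bar Q_T$ with $\alpha>2/3$. If $\hat a$ maximizes $\hat Q(s,\cdot)$ to within $o(T^{-2/3})$, then*
$$T^{1/3}(\hat a-a^*)\overset d\to(4\sigma^2/\kappa^2)^{1/3}\chi_0.$$

The loss $\|V^*-V^\pi\|$ of a deterministic policy lies between $\max_s\mathrm{gap}(s,\pi(s))$ and $H$ times that quantity. If Assumption 5.1 holds at every state, the model-based policy therefore has loss of order $T^{-2/3}$. With $\alpha=3/5$, the loss of $\bar\pi_T$ is $O_{\mathbb P}(T^{-4/5+\varepsilon})$.

**Information-theoretic lower bound.** The constant in (6) depends only on $\alpha,\varepsilon,\gamma,|\mathcal S|$ and quantitative bounds in Assumption 5.1. So the next result shows that the exponent $2/5$ is minimax.

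**Theorem 5.2.** *For each $\gamma$ there is $c_0>0$ such that, for all large $T$, there are two MDPs satisfying Assumption 5.1, with bounds independent of $T$, for which the following holds. Every estimator $\hat a$ based on the functions $(R,F)(\cdot,\xi_t)$, $t\le T$, has*
$$\mathbb P\big(|\hat a-\pi^*(s)|\ge c_0T^{-2/5}\big)\ge c_0$$
*in at least one of them.*

## 6 DISCUSSION

On continuous spaces, averaged Q-learning keeps its efficient fluctuations, but the step size now affects its first-order behavior. In the setting of Section 5, efficient value estimation requires $\alpha>3/4$, while the best policy rate is obtained at $\alpha=3/5$.

Our results are statistical. They use a synchronous simulator with shared seeds, do not address the cost of storing the functions $Q_t$, and do not track the dependence on $H$. We have not extended Theorem 5.1 to vector actions or continuous states, and we do not know whether the factor $T^\varepsilon$ in (6) can be removed.

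## A RELATED WORK

**Limit theory for Q-learning.** Rubtsov et al. (2026a), Liu (2026) and Bonnerjee et al. (2026) give Gaussian approximations in finite MDPs. Rubtsov et al. (2026b) treat function approximation with entropy regularization, and Wang (2026) studies convergence with continuous states. Zhang et al. (2024) and Zhang and Xie (2026) find a bias of order $\sqrt\eta$ for constant steps when actions are tied. Our bias arises without ties. Shapiro and Cheng (2021) prove a CLT for the model-based value in stationary stochastic programs.

**Cube-root asymptotics.** The localization in Theorem 4.1 and Proposition 5.1 follows Kim and Pollard (1990). Shi et al. (2018) and Banerjee et al. (2019) showed that averaging cube-root estimators over independent subsamples gives faster, Gaussian estimators. Theorem 5.1 finds this effect within one dependent trajectory. Horowitz (1992) reached the exponent $2/5$ in binary response models by explicit smoothing.

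**Borrowed techniques.** Assumption 3.1 resembles the dispersion condition of Balcan et al. (2018). Lemma B.2(i) follows the contraction argument of Wainwright (2019), and the martingale approximations are in the style of Gordin (1969). Lemma E.1 is a finite-sample counterpart of the stationarity of the Brownian argmax process (Groeneboom, 1989).

## B BASIC ESTIMATES

Constants $C$ do not depend on $t$ or $T$. For a random function $X$, let $\|X\|_q$ be the $L^q$ norm of $\|X\|$, and let $\mathrm{osc}(X;x,h)$ be its oscillation on the ball of radius $h$ around $x$.

Write $X_t\prec a_t$ if $\|X_t\|_q\le C_{q,\varepsilon}t^\varepsilon a_t$ for all $q\ge1$ and $\varepsilon>0$. Taking $q$ large shows that this relation survives maxima over polynomially many variables with common constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-D})$ for every $D$.

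We use three standard inequalities, with $q\ge2$.

- **(I1)** For centered functions $f$ with envelope $E$ and $L^2$ bracketing numbers $N_{[\,]}$ (VW, Theorem 2.14.2),
$$\mathbb E\sup_f\Big|\sum_{j\le n}f(\xi_j)\Big|\le C\sqrt n\,\|E\|_2\int_0^1\sqrt{1+\ln N_{[\,]}(\delta\|E\|_2)}\,d\delta.$$
- **(I2)** A sum $X$ of independent centered processes, each bounded by $a$, satisfies $\|X\|_q\le C_q(\|X\|_1+a)$ (VW, Proposition A.1.6).
- **(I3)** For martingale differences $d_j$ (Hall and Heyde, 1980, Theorem 2.11),
$$\Big\|\max_k\Big|\sum_{j\le k}d_j\Big|\Big\|_q\le C_q\Big\|\Big(\sum_j\mathbb E[d_j^2|\mathcal F_{j-1}]\Big)^{1/2}+\max_j|d_j|\Big\|_q.$$

Put $\Delta_t=Q_t-Q^*$ and $U_t=V_t-V^*$, so that $\|U_t\|\le\|\Delta_t\|\le H$. Set $\eta_0=1$ and
$$w_{jt}=\eta_j\prod_{i=j+1}^t(1-\eta_i),\qquad \Gamma_{jt}=\prod_{i=j+1}^t\big(1-(1-\gamma)\eta_i\big),\qquad m_t=\lceil t^\alpha\ln^2t\rceil.$$
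The weights $w_{jt}$, $1\le j\le t$, sum to one. They increase in $j$ because $(j+1)^\alpha-1\le j^\alpha$, so $w_{jt}\le\eta_t$. The indices $j\le t-m_t$ carry total weight at most $e^{-\ln^2t}$, and the others satisfy $j/t\to1$. Hence, for $e\ge0$,
$$\sum_jw_{jt}^2\sim\eta_t/2,\qquad \sum_jw_{jt}\eta_{j-1}^e\sim\eta_t^e. \tag{7}$$
Splitting the sum at $t=2j$ also gives $\sum_{t\ge j}\Gamma_{jt}\le C/\eta_j$. Since $\gamma<1$, (7) and induction show that for nonnegative $y_j$,
$$y_j\le a\eta_j^e+\gamma\sum_lw_{lj}y_{l-1}\ \text{ for }1\le j\le t\quad\Longrightarrow\quad y_j\le C(a+y_0)\eta_j^e\ \text{ for }j\le t. \tag{8}$$

**Lemma B.1.** *Let $Y_j$ be i.i.d. bounded centered processes on a bounded subset of $\mathbb R^d$, with $\mathbb E\,\mathrm{osc}(Y;x,h)^2\le Ch^{2\beta}$ for all $x,h$ and some $\beta\in(0,1)$. Let $N=\sum_jw_jY_j$ with deterministic $0\le w_j\le C\eta$ and $\sum_jw_j\le1$.*

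*(i) Both $\mathrm{osc}(N;x,h)$ and $\sup_{x'}\frac{|N(x')-N(x)|}{1+|x'-x|/h}$ have $L^q$ norm at most $C_q(\sqrt\eta\,h^\beta+\eta)$.*

*(ii) Suppose $x$ is interior, $h\to0$, $\eta=o(h^{2\beta})$, $\sum_jw_j^2/\eta\to\omega$, and $h^{-2\beta}\mathrm{Var}(Y(x+hu)-Y(x+hv))\to\Sigma(u,v)$. Then*
$$\frac{N(x+hu)-N(x)}{\sqrt\eta\,h^\beta}\ \overset w\to\ \sqrt\omega\,W(u)$$
*uniformly on compact sets, where $W$ is centered Gaussian with $W(0)=0$ and increment variances $\Sigma$.*

*Proof.* Cover the ball by $(C/\delta)^d$ balls of radius $\delta h$. They give brackets of size $C(\delta h)^\beta$ for the increments $Y(x')-Y(x)$. With envelope $\mathrm{osc}(Y;x,h)+h^\beta$, (I1) bounds the expected oscillation of $\sum_{j\le n}Y_j$ by $C\sqrt n\,h^\beta$.

Order the weights decreasingly and sum by parts. By Cauchy–Schwarz,
$$\sum_n(w_n-w_{n+1})\sqrt n\le\Big(w_1\sum_nw_n\Big)^{1/2}\le C\sqrt\eta.$$
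Together with (I2), this proves the first bound in (i). The second follows by summing the first over radii $2^kh$ with weights $2^{1-k}$.

In (ii), the normalized summands are $O(\sqrt\eta\,h^{-\beta})=o(1)$, so Lindeberg's theorem gives finite-dimensional convergence. By (i), the largest oscillation over $O(\delta^{-d})$ balls of radius $\delta$ has $L^q$ norm at most $C\delta^{-d/q}(\delta^\beta+o(1))$. Taking $q>d/\beta$ gives asymptotic equicontinuity. ∎

Under Assumptions 3.1 and 3.2, $\mathbb ER$ and $PV^*$ are Lipschitz, hence so are $Q^*$ and $V^*$. It follows that $\mathrm{osc}(Z;x,h)$ has first and second moments at most $Ch$. Thus Lemma B.1 applies to $Z$ with $\beta=1/2$.

Unrolling (2) gives $\Delta_t=N_t+L_t+M_t$, where
$$N_t=\sum_jw_{jt}Z_j,\qquad L_t=\gamma P\sum_jw_{jt}U_{j-1},\qquad M_t=\gamma\sum_jw_{jt}(P_j-P)U_{j-1}.$$

**Lemma B.2.** *Under Assumptions 3.1 and 3.2:*

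*(i) $\|\Delta_t\|$ and the Lipschitz constant of $L_t$ have $L^q$ norm at most $C_q\sqrt{\eta_t}$.*

*(ii) Uniformly over deterministic $c_j\ge0$,*
$$\max_{k\le t}\Big\|\sum_{j\le k}c_j(P_j-P)U_{j-1}\Big\|\prec\Big(\sum_{j\le t}c_j^2\eta_j\Big)^{1/2}+\sum_{j\le t}c_j\eta_j.$$
*In particular, $M_t\prec\eta_t$.*

*Proof.* (i) We have $\|\Delta_t\|\le\|N_t\|+\gamma\sum_jw_{jt}\|\Delta_{j-1}\|$. Lemma B.1, with (I3) at one point, gives $\|N_t\|_q\le C_q\sqrt{\eta_t}$. Now apply (8). The claim on $L_t$ follows from Assumption 3.2 and (7).

(ii) The iterates may be discontinuous, so we first bound their oscillation at polynomially small scales. Let $n=\lceil\ln t/\ln(1/\gamma)\rceil$ and $h_i=t^{-1}(2K)^{-i}$ for $0\le i\le n+1$. Choose $h_i$-nets $\mathcal X_i$ of total size polynomial in $t$.

Say that a seed *cuts* a ball if the diameter bound in Assumption 3.1 fails. For each ball of radius $2h_i$ centered in $\mathcal X_i$, count the seeds among $\xi_1,\dots,\xi_t$ that cut it. Let $\mathcal N$ be one plus the largest count. Each count is binomial with mean at most $2K$, so $\mathcal N\prec1$.

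Let $\omega_j(h)=\sup_{|x-x'|\le h}|Q_j(x)-Q_j(x')|$, which also bounds the modulus of $V_j$. Any two points within $h_i$ lie in one of the chosen balls. Separating the seeds that cut it gives, for $1\le j\le t$ and $i\ge1$,
$$\omega_j(h_i)\le h_{i-1}+H\mathcal N\eta_j+\gamma\sum_lw_{lj}\,\omega_{l-1}(h_{i-1}).$$
Here $h_{i-1}\le\eta_j$ and $\omega_j\le H$. Apply (8) to $y_j=\max_{0\le i\le n}(\omega_j(h_i)-\gamma^iH)_+$. Since $\gamma^n\le1/t$, we get $\omega_j(h_n)\le C\mathcal N\eta_j$ for $0\le j\le t$.

Now move $x$ to its nearest point in $\mathcal X_{n+1}$. This changes $(P_j-P)U_{j-1}$ by at most $C\mathcal N\eta_j$, plus $2\|\Delta_{j-1}\|$ for at most $\mathcal N$ indices $j$. Every partial sum therefore changes by at most
$$C\mathcal N\Big\{\sum_jc_j\eta_j+\Big(\sum_jc_j^2\|\Delta_{j-1}\|^2\Big)^{1/2}\Big\}.$$
At each net point, (I3) and (i) bound the $L^q$ norm of the maximal partial sum by $C_q(\sum_jc_j^2\eta_j)^{1/2}$. Taking the maximum over the net proves (ii). ∎

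## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 3.1

**Step 1: Partial-sum decomposition.** Since $PU_t=P^*\Delta_t+P\rho_t$, update (2) can be written as
$$G(\Delta_{t-1}-b_{t-1})=Z_t-\frac{\Delta_t-\Delta_{t-1}}{\eta_t}+\gamma(P_t-P)U_{t-1}+\gamma P\tilde\rho_{t-1},$$
where $\tilde\rho_t=\rho_t-\mathbb E\rho_t$. Sum over $t\le k$. Shifting an index costs $O(1)$, and $\|G^{-1}\|\le H$. It remains to bound the maximal partial sums of the last three terms.

By summation by parts and Lemma B.2(i), the first is at most
$$H+\max_{k\le T}\frac{\|\Delta_k\|}{\eta_k}+\sum_{t<T}t^{\alpha-1}\|\Delta_t\|\prec T^{\alpha/2}.$$
The second is $\prec T^{1-\alpha}$ by Lemma B.2(ii). Both are $o(\sqrt T)$ in $L^1$.

**Step 2: The overshoot is $o(\sqrt{\eta_t})$.** With $a^*=\pi^*(s)$,
$$\rho_t(s)=\sup_a\{\Delta_t(s,a)-\Delta_t(s,a^*)-\mathrm{gap}(s,a)\}\le2\|\Delta_t\|. \tag{9}$$
Suppose $a^*$ is the only optimal action, and fix $h\in(0,1)$. By compactness, the gap is at least some $g>0$ on $|a-a^*|\ge h$. Thus
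$$\rho_t(s)\le\mathrm{osc}(\Delta_t;(s,a^*),h)+4\|\Delta_t\|^2/g.$$
Lemmas B.1 and B.2 give $\limsup_t\|\rho_t(s)\|_2/\sqrt{\eta_t}\le C\sqrt h$. Letting $h\downarrow0$ and using dominated convergence,
$$\int\|\rho_t(s)\|_2\,\nu(ds)=o(\sqrt{\eta_t}). \tag{10}$$

**Step 3: The overshoot concentrates.** Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. For fixed later seeds, the map $Q_k\mapsto Q_t$ is $\Gamma_{kt}$-Lipschitz, and $\rho_t(s)$ is 2-Lipschitz in $Q_t$. Comparing $Q_k$ with an independent copy gives, for $t\ge k$,
$$|\mathbb E[\tilde\rho_t(s)|\mathcal F_k]|\le2\Gamma_{kt}(\|\Delta_k\|+\mathbb E\|\Delta_k\|). \tag{11}$$
Hence $|\mathrm{Cov}(\rho_k(s),\rho_t(s))|\le C\Gamma_{kt}\sqrt{\eta_k}\,\|\rho_k(s)\|_2$. For $X(s)=\sum_{t\le T}\tilde\rho_t(s)$, (10) now yields
$$\int\mathbb EX(s)^2\,d\nu\le C\sum_{k\le T}\eta_k^{-1/2}\int\|\rho_k(s)\|_2\,d\nu=o(T).$$
To take the maximum over $k$, write
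$$\sum_{t\le k}\tilde\rho_t(s)=\mathbb E[X(s)|\mathcal F_k]-\sum_{k<t\le T}\mathbb E[\tilde\rho_t(s)|\mathcal F_k].$$
By Doob's inequality, the maximum of the first term has expectation at most $2\|X(s)\|_2$. By (11), the maximum of the second is $\prec T^{\alpha/2}$, uniformly in $s$. Since $\|Pf\|\le K\int|f|\,d\nu$, this proves (3).

**Step 4: Weak convergence.** The class $\{Z(x)\}_{x\in\mathcal X}$ has polynomial bracketing numbers, so it is Donsker (VW, Theorem 2.5.6). For a Donsker class, $T^{-1/2}\sum_{t\le Tr}Z_t\overset w\to\mathbb B(r)$ in $\ell^\infty([0,1]\times\mathcal X)$ (VW, Theorem 2.12.1). Apply the bounded operator $G^{-1}$ and use (3). ∎

### C.2 Proof of Corollary 3.1

Reweight the law of $\xi$ by $1+\delta g$, where $g$ is bounded and centered. Let $\Delta$ and $U$ be the resulting changes in $Q^*$ and $V^*$. The Bellman equations give
$$\Delta=\delta\,\mathbb E[gZ]+\gamma PU+\delta\gamma\,\mathbb E[g\,U(F)].$$
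So $\|\Delta\|=O(\delta)$, and $\Delta$ is within $O(\delta^2)$ of an $O(\delta)$-Lipschitz function. As in Step 2, the overshoot (9) formed with this $\Delta$ is $O(\delta)$ everywhere and $o(\delta)$ almost everywhere. Therefore $G\Delta=\delta\,\mathbb E[gZ]+o(\delta)$.

Bounded scores are dense among centered $L^2$ functions, so $(G^{-1}Z)(x)$ is the efficient influence function. An estimator is regular and efficient exactly when it is asymptotically linear with this influence function (van der Vaart, 1998, Lemma 25.23). The claim follows from (3). ∎

## D PROOFS FOR SECTION 4

### D.1 Proof of Theorem 4.1

(i) Fix $s$ and define $h$ by $c(s)h^p=\sqrt{\eta_t}\,h^\beta$. The common value is
$$e_t=\eta_t^\theta\,c(s)^{-\beta/(p-\beta)}\ge\eta_t^\theta.$$
Since $\theta<1$, Lemmas B.1 and B.2 show that
$$\Omega=\sup_a\frac{|\Delta_t(s,a)-\Delta_t(s,a^*)|}{e_t(1+|a-a^*|/h)} \tag{12}$$
has all moments bounded, uniformly in $s$ and $t$. For the term $L_t$ we used $\min(h,\mathrm{diam}\,\mathcal A)\le Ch^\beta$. By (9),
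$$\rho_t(s)\le e_t\sup_{y\ge0}\{\Omega(1+y)-y^p\}\le e_t\big(\Omega+\Omega^{p/(p-1)}\big). \tag{13}$$
Integrating against $\nu$ gives $\|b_t\|=O(\eta_t^\theta)$. Now apply Theorem 3.1 and Corollary 3.1.

For (ii) and (iii), take $h=\eta_t^{\theta/p}$. Then $h^p=\sqrt{\eta_t}\,h^\beta=\eta_t^\theta$ and $\eta_t=o(h^{2\beta})$. On balls of radius $O(h)$, the increments of $L_t$ and $M_t$ are $o_{\mathbb P}(h^p)$.

(ii) The variable $h^{-p}\{N_t(s,a^*+hu)-N_t(s,a^*)\}$ has variance bounded away from zero and infinity. Its summands tend to zero uniformly, so it is asymptotically normal after standardization. Taking $a=a^*+hu$ in (9) and using $\rho_t\ge0$ gives $\liminf\eta_t^{-\theta}\mathbb E\rho_t(s)>0$. Since $b_t\ge\gamma P\,\mathbb E\rho_t$, Fatou's lemma gives $b_t(x)\asymp\eta_t^\theta$. Corollary 3.1 finishes this part.

(iii) By Lemma B.1(ii) and (7), the expression in (9) at $a=a^*+hu$, divided by $h^p$, converges weakly to $W_s(u)/\sqrt2-g_s(u)$ on compact sets. By (12), it is negative outside a ball of tight random radius. Hence its supremum converges in law to that of the limit.

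Bound (13) gives uniform integrability, so $\eta_t^{-\theta}\mathbb E\rho_t(s)\to\mu(s)$. It also gives a $\nu$-integrable majorant, so the convergence holds in $L^1(\nu)$. Assumption 3.2 then yields $\|\eta_t^{-\theta}b_t-b\|\to0$. Summing over $t$ and applying Theorem 3.1 gives the remaining claims. ∎

### D.2 Proof of Corollary 4.1

We may assume $c\le1$. The margin condition gives $\int c^{-e}d\nu<\infty$ for every $e<1$.

(i) Assumption 4.1 holds with $p=2$ and every $\beta\in[1/2,1)$. Let $\beta\uparrow1$ in Theorem 4.1(i).

(ii) Take $p=2$, $\beta=1/2$ and $u=\nabla_aR(s,a^*)$. Let
$$D_h=\gamma V^*(F(s,a^*+hu,\xi))-\gamma V^*(F(s,a^*,\xi)).$$
First-order optimality gives $\mathrm{gap}(s,a^*+hu)=O(h^2)$ and $\mathbb ED_h=-h|u|^2+O(h^2)$. The variable $D_h$ takes values in a fixed finite set, so $D_h^2\ge c'|D_h|$ for some $c'>0$. Hence $\mathrm{Var}(D_h)\ge c'h|u|^2-O(h^2)$, and Theorem 4.1(ii) applies. ∎

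## E PROOF OF THEOREM 5.1

### E.1 The Local Problem

Fix a small $\varepsilon>0$. For large $t$, put
$$h=h_t=\eta_t^{1/3},\qquad \ell=t^\varepsilon,\qquad \lambda=ht^{3\varepsilon},\qquad J=\{j:t-m_t<j\le t\},\qquad Y_t=\frac{\pi_t(s)-a^*}h.$$
For $|u|\le2\ell$, define
$$W_t(u)=h^{-2}\sum_{j\in J}w_{jt}\{Z_j(s,a^*+hu)-Z_j(s,a^*)\},$$
$$\Phi_t(v)=\sup_{|u|\le2\ell}\{W_t(u)+vu-\kappa u^2/2\},\qquad D_t(v,v')=\frac{\Phi_t(v)-\Phi_t(v')}{v-v'}.$$
The function $\Phi_t$ is convex, so $D_t$ is nondecreasing in each argument. Also $|D_t|\le2\ell$.

By Lemma B.1, $\Omega_t=\sup_u|W_t(u)|/(1+|u|)$ has bounded moments. For $|v|\le1$, only $|u|\le C(1+\Omega_t)$ matters in $\Phi_t(v)$. Thus $|D_t|\le C(1+\Omega_t)$ on $[-1,1]^2$. In the same way, (12) shows that $Y_t$ has bounded moments.

Near $a^*$, the functions $C_k$, $k<n$, are strictly monotone with disjoint ranges. There $a\mapsto F(s,a,\xi)$ has at most one jump. A jump between $s_k$ and $s_{k+1}$ occurs at location $z$ with density $|C_k'(z)|$, which is Lipschitz and bounded below. In particular,
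$$h^{-1}\mathrm{Var}\big(Z(s,a^*+hu)-Z(s,a^*+hv)\big)\to\sigma^2|u-v|. \tag{14}$$

**Lemma E.1.** *For $v,v'\in[-1,1]$ with $|v-v'|\ge h$,*
$$\Big|\mathbb ED_t(v,v')-\frac{v+v'}{2\kappa}\Big|\le C\lambda.$$

*Proof.* A *point* $(k,y)$ with $|y|\le h\ell$ records a jump of type $k$ at displacement $y$ from a given center. It determines the increment $X(u)$ of $\gamma V^*(F)$ between the center and displacement $hu$, for $|u|\le\ell$. The rule is the same for every center. With no point, $X=0$.

For a sub-probability density $f$ of points, draw i.i.d. $X_j$ and set
$$W^f=h^{-2}\sum_{j\in J}w_{jt}(X_j-\mathbb EX_j),\qquad \varphi(f)=\mathbb E\sup_{|u|\le\ell}\{W^f(u)-\kappa u^2/2\}.$$
The center $a^*+hv/\kappa$ has density $f_v(k,y)=|C_k'(a^*+hv/\kappa+y)|$. Complete the square in $\Phi_t(v)$ and restrict to $|u-v/\kappa|\le\ell$, which changes nothing w.o.p. Since $\mathbb EW_t(v/\kappa)=0$,
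$$\mathbb E\Phi_t(v)=\frac{v^2}{2\kappa}+\varphi(f_v)+O(t^{-D})\quad\text{for every }D.$$
It suffices to prove $\varphi(f_v)\le\varphi(f_{v'})+Ch\sqrt\ell\,|v-v'|$, since $v$ and $v'$ can be exchanged. Choose $\delta=Ch|v-v'|$ so that $g=(1-\delta)f_v$ satisfies $0\le f_{v'}-g\le C\delta$.

First draw points from $f_v$ and delete each with probability $\delta$. The survivors have density $g$, and the conditional mean of $W^g$ given the original points is $(1-\delta)W^{f_v}$. By Jensen's inequality and Lemma B.1,
$$\varphi(g)\ge\varphi(f_v)-\delta\,\mathbb E\|W^{f_v}\|\ge\varphi(f_v)-C\delta\sqrt\ell.$$

Next draw points from $f_{v'}$ and keep each with probability $g/f_{v'}$. Let $I_j$ indicate a kept point, and let $X_j^{\rm del}$ be the contribution of a deleted one. Given the kept points, $X_j^{\rm del}$ has mean $(1-I_j)\mathbb EX^{\rm del}/(1-\mathbb EI)$. So $W^{f_{v'}}$ has conditional mean
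$$W^g-\frac{\mathbb EX^{\rm del}}{1-\mathbb EI}\;h^{-2}\sum_{j\in J}w_{jt}(I_j-\mathbb EI).$$
Here $\|\mathbb EX^{\rm del}\|\le C\delta$ and $\mathbb EI\le Ch\ell$. The sum has standard deviation at most $C\sqrt{\eta_th\ell}=Ch^2\sqrt\ell$. Jensen's inequality gives $\varphi(f_{v'})\ge\varphi(g)-C\delta\sqrt\ell$, as required. ∎

The next lemma shows that the feedback from earlier iterates acts as an independent, centered linear tilt.

**Lemma E.2.** *There is a variable $v_t$, determined by $(\xi_j)_{j\in J}$ and extra randomness used only for this $t$, that is independent of $W_t$ and satisfies $\mathbb Ev_t=0$ and $v_t\prec\sqrt h$. Moreover, w.o.p. the function*
$$e(u)=h^{-2}Q_t(s,a^*+hu)-\{W_t(u)+v_tu-\kappa u^2/2\}$$
*satisfies $|e(u)-e(u')|\le\lambda|u-u'|+\lambda^2$ on $[-2\ell,2\ell]$.*

*Proof.* We treat the four terms of $Q_t=Q^*+N_t+M_t+L_t$ in turn.

The function $h^{-2}Q^*(s,a^*+hu)+\kappa u^2/2$ has derivative $O(h\ell^2)=o(\lambda)$. The rescaled increments of $N_t$ equal those of $W_t$ up to a superpolynomially small error.

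For $M_t$, note that $\mathbb P(F(s,a,\xi)\ne F(s,a',\xi))\le C|a-a'|$ and $\max_jw_{jt}\|\Delta_{j-1}\|\prec\eta_t^{3/2}$. On a grid of mesh $1/t$, (I3) gives
$$M_t(s,a)-M_t(s,a')\prec\eta_t|a-a'|^{1/2}+\eta_t^{3/2}\le h^2|a-a'|+2h^4.$$
The largest number of jumps in a grid cell is $\prec1$, so the oscillation within cells is $\prec\eta_t^{3/2}$. The bound therefore holds uniformly in $a,a'$. After rescaling it is $\prec h|u-u'|+h^2$.

For $L_t$, let $\zeta_i=(Z_i(s',\pi^*(s')))_{s'\in\mathcal S}$ and let $P_*$ be the state transition matrix of $\pi^*$. Define $\Lambda_0=0$ and
$$\Lambda_t=(1-\eta_t)\Lambda_{t-1}+\eta_t(\zeta_t+\gamma P_*\Lambda_{t-1}).$$
Evaluating $\Delta_t=N_t+L_t+M_t$ at the optimal actions gives
$$\|U_t-\Lambda_t\|\le\|\rho_t\|+\|M_t\|+\gamma\sum_jw_{jt}\|U_{j-1}-\Lambda_{j-1}\|.$$
By (13) and (8), $\|U_t-\Lambda_t\|_q\le C_qh_t^2$. Also
$$\gamma\sum_jw_{jt}\Lambda_{j-1}=\sum_iA_{it}\zeta_i$$
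for deterministic matrices $A_{it}$. Induction on $t$ gives $\|A_{it}\|\le\eta_i\Gamma_{it}$, so the terms with $i\notin J$ are superpolynomially small.

It remains to make this linear term independent of $W_t$. For $j\in J$, let $I_j$ indicate that $\xi_j$ has a jump within $2h\ell$ of $a^*$ at state $s$. On an enlarged space, represent $\xi_j$ as $\xi_j^{\rm in}$ if $I_j=1$ and as $\xi_j^{\rm out}$ otherwise. Here $I_j,\xi_j^{\rm in},\xi_j^{\rm out}$ are independent, and the last two have the corresponding conditional laws.

Form $\xi_j'$ from the same $\xi_j^{\rm out}$ and fresh copies of $I_j$ and $\xi_j^{\rm in}$. The $\xi_j'$ have the seed law. They are independent of $W_t$, which depends only on the pairs $(I_j,\xi_j^{\rm in})$. Moreover $\mathbb P(\xi_j'\ne\xi_j)\le Ch\ell$. With $\zeta_j'$ computed from $\xi_j'$, (I3) gives
$$\sum_{j\in J}A_{jt}(\zeta_j-\zeta_j')\prec h^2\sqrt\ell.$$
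Define
$$v_t=h^{-1}\Big\langle\partial_aP(\cdot|s,a^*),\sum_{j\in J}A_{jt}\zeta_j'\Big\rangle.$$
It is centered and independent of $W_t$, and $v_t\prec\sqrt{\eta_t}/h=\sqrt h$. Since $\partial_aP$ is Lipschitz, the preceding bounds give
$$\sup_{|a-a^*|\le2h\ell}|\partial_aL_t(s,a)-hv_t|\prec h^2\ell.$$
After rescaling, this is a slope error $\prec h\ell$, which is $o(\lambda)$ w.o.p. ∎

### E.2 Establishing the Functional CLT

**Step 1: A nearly unbiased surrogate.** Put $f(u)=W_t(u)+v_tu-\kappa u^2/2$. By Lemma E.2 and the definition of $\pi_t$, w.o.p. $|Y_t|\le2\ell$ and
$$f(u)\le f(Y_t)+\lambda|u-Y_t|+2\lambda^2\quad\text{for }|u|\le2\ell.$$
For $u\le Y_t$, this gives
$$f(u)+\lambda u\le\Phi_t(v_t+2\lambda)-\lambda Y_t+2\lambda^2.$$
For $u\ge Y_t$, the same bound follows from the definition of $\Phi_t$. Taking the supremum over $u$, and arguing symmetrically, we obtain w.o.p.
$$D_t(v_t-2\lambda,v_t-\lambda)-2\lambda\le Y_t\le D_t(v_t+\lambda,v_t+2\lambda)+2\lambda.$$

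Let $\tilde Y_t=D_t(v_t,v_t+\lambda)$, and set $\tilde Y_t=0$ for the finitely many small $t$. By convexity, $\tilde Y_t$ lies between the same bounds. Condition on $v_t$ and apply Lemma E.1. Since $v_t$ is centered and $|v_t|\le1/2$ w.o.p., all three difference quotients have mean $O(\lambda)$. Hence $\mathbb E|Y_t-\tilde Y_t|+|\mathbb E\tilde Y_t|\le C\lambda$.

With $X_t=h_t(\tilde Y_t-\mathbb E\tilde Y_t)$, it follows that
$$\sum_{t\le T}\mathbb E|\pi_t(s)-a^*-X_t|\le CT^{1-2\alpha/3+3\varepsilon}. \tag{15}$$

**Step 2: The variance.** For $v\in[h_t^{1/4},1]$, w.o.p. both $\tilde Y_t$ and $D_t(0,v)$ lie between $D_t(-v,-v/2)$ and $D_t(v/2,v)$. By Lemma E.1, their $L^1$ distance is at most $Cv$. Their fourth moments are bounded, so interpolation gives
$$\|\tilde Y_t-D_t(0,v)\|_2\le Cv^{1/3}. \tag{16}$$

Consider times $t<n$ and put $\tau=\eta_n(n-t)$. If $t\le n-m_n$, then $\tilde Y_t$ and $\tilde Y_n$ are independent.

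Otherwise, delete the terms $j\le t$ from $W_n$. Their weights sum to at most $e^{-\tau}$, and each is at most $2\eta_ne^{-\tau}$. By Lemma B.1(i) and the localization in Section E.1, the deletion changes $D_n(0,v)$ by at most $Ce^{-\tau}/v$ in $L^2$. It also makes it independent of $\tilde Y_t$. Taking $v=\max(h_n^{1/4},e^{-\tau/2})$ in (16),
$$|\mathrm{Cov}(\tilde Y_t,\tilde Y_n)|\le C\big(e^{-\tau/6}+h_n^{1/12}\big). \tag{17}$$

Now let $n\to\infty$ with $\tau$ converging. Up to a negligible error, $W_n$ is $e^{-\tau}W_t$ plus an independent weighted sum. By Lemma B.1(ii) and (14),
$$(W_t,W_n)\ \overset w\to\ \frac\sigma{\sqrt2}\Big(B,\ e^{-\tau}B+\sqrt{1-e^{-2\tau}}B'\Big).$$
For fixed $v$, localization and bounded moments give convergence of the first two moments of $(D_t(0,v),D_n(0,v))$. As $v\downarrow0$, the limiting difference quotients tend in $L^2$ to the unique maximizers. By (16) and Brownian scaling,
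$$\mathrm{Cov}(\tilde Y_t,\tilde Y_n)\to k(\tau):=(2\sigma^2/\kappa^2)^{2/3}\,\mathbb E\chi_0\chi_\tau.$$

Only $\tau\le1+\ln^2n$ contributes, so (17) justifies passing to the limit in the sum over $t$:
$$\mathrm{Var}(X_n)+2\sum_{t<n}\mathrm{Cov}(X_t,X_n)=\frac{h_n^2}{\eta_n}\Big(2\int_0^\infty k(\tau)\,d\tau+o(1)\Big).$$
Since $h_n^2/\eta_n=n^{\alpha/3}$, summing over $n$ gives
$$\mathrm{Var}\Big(\sum_{t\le T}X_t\Big)=(\varsigma^2+o(1))\,s_T^2,\qquad s_T^2=T^{1+\alpha/3}. \tag{18}$$

The integral is finite by (17). The two Brownian motions defining $\chi_0$ and $\chi_\tau$ can be realized as conditionally i.i.d. given a third, so $k\ge0$. Also $k(\tau)\to k(0)>0$ as $\tau\downarrow0$, so $\varsigma>0$.

Bound (17) alone shows that the variance in (18) is at most $Cs_T^2$. With (15), and since $\varepsilon$ is arbitrary, this proves (6).

**Step 3: Martingale approximation.** Split $\{1,\dots,T\}$ into blocks of length $m=m_T$. Let $S_i$ and $S_i^*$ be the sums of $X_t$ and $|X_t|$ over block $i$. Then $\|S_i^*\|_4\le C\sum_{t\in\text{block }i}h_t\le Cm^{1-\alpha/3}$. By Cauchy–Schwarz,
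$$\sum_i\mathbb E(S_i^*)^4\le Cm^{2-2\alpha/3}\cdot m\sum_{t\le T}h_t^2=o(s_T^4), \tag{19}$$
because $2\alpha-2\alpha^2/3<1+\alpha/3$ for $\alpha<1$.

Let $\mathcal G_i$ be generated by all randomness in the first $i$ blocks, and set
$$d_i=S_i-\mathbb E[S_i|\mathcal G_{i-1}]+\mathbb E[S_{i+1}|\mathcal G_i].$$
Since $S_i$ depends only on blocks $i-1$ and $i$, the $d_i$ are 1-dependent martingale differences. By (19), their partial sums approximate those of $X_t$ uniformly to $o(s_T)$ in $L^2$. Also by (19), $\mathbb E\max_i|d_i|=o(s_T)$ and every partial sum of $d_i^2$ has variance $o(s_T^4)$. Hence (18) gives
$$s_T^{-2}\sum_{i\le Tr/m}d_i^2\ \overset{\mathbb P}\to\ \varsigma^2r^{1+\alpha/3}.$$

Martingales whose largest jump vanishes in $L^1$ and whose quadratic variation converges to a continuous deterministic $c(r)$ converge weakly to $B(c(r))$ (Ethier and Kurtz, 1986, Theorem 7.1.4). Finally, (15) is $o(s_T)$ when $\alpha>3/5$ and $\varepsilon$ is small. ∎

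## F REMAINING PROOFS FOR SECTION 5

### F.1 Proof of Proposition 5.1

We show that in both cases $\hat Q=Q^*+\sum_j\bar w_jZ_j+L+M$, where
$$\bar w_j\le C/T,\qquad \sum_j\bar w_j=1,\qquad T\sum_j\bar w_j^2\to1,\qquad \mathrm{Lip}(L)=o_{\mathbb P}(T^{-1/3}),\qquad \|M\|=o_{\mathbb P}(T^{-2/3}).$$

For $\bar Q_T$, average $\Delta_t=N_t+L_t+M_t$ over $t$. The quantity $T\bar w_j=\sum_{t=j}^Tw_{jt}$ is bounded, and tends to one when $j/T$ stays in a compact subset of $(0,1)$. Lemma B.2 gives $\mathrm{Lip}(L)=O_{\mathbb P}(T^{-\alpha/2})$ and $M\prec T^{-\alpha}$, which suffice for $\alpha>2/3$.

For the empirical MDP, with kernel $\hat P$ and value error $U$, take $\bar w_j=1/T$, $L=\gamma PU$ and $M=\gamma(\hat P-P)U$. Contraction gives $\|U\|\le H\|T^{-1}\sum_jZ_j\|=O_{\mathbb P}(T^{-1/2})$. Lemma B.1, applied to the finitely many centered indicators of $F=s'$, gives $\|M\|=O_{\mathbb P}(1/T)$.

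Now use Lemma B.1 with $\eta=1/T$ and $h=T^{-1/3}$. Part (ii) and (14) give
$$h^{-2}\{\hat Q(s,a^*+hu)-\hat Q(s,a^*)\}\ \overset w\to\ \sigma B(u)-\kappa u^2/2.$$
Part (i) and quadratic growth make $(\hat a-a^*)/h$ tight. Tight near-maximizers converge in law to the unique maximizer of the continuous limit (Kim and Pollard, 1990, Theorem 2.7). Brownian scaling finishes the proof. ∎

### F.2 Proof of Theorem 5.2

The first MDP is Example 2.1 with $p=2$. In the second, replace $C(a)=(1+a)/3$ by
$$C_\delta(a)=C(a)+\delta^3g\big((a-\tfrac12)/\delta\big),\qquad \delta=T^{-1/5},$$
where $g$ is smooth, supported in $[-1,1]$, and $g'(0)=1$. The third derivative of $C_\delta$ is bounded uniformly in $T$.

In both MDPs, $V^*(1)-V^*(0)=1/2$. In the second, $\partial_aQ^*(s,1/2)=\gamma\delta^2/2$ and $\partial_a^2Q^*=-1/2+O(\delta)$. So Assumption 5.1 holds uniformly for large $T$, and the two optimal actions differ by $(1+o(1))\gamma T^{-2/5}$.

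One simulator output is determined by its jump location. This has density $C'$ or $C_\delta'$ on $(0,1)$, and the two outputs with no jump have the same probabilities in both MDPs. The Kullback–Leibler divergence between the laws of $T$ outputs is therefore at most
$$T\int_0^1\frac{(C_\delta'-C')^2}{C'}=3T\delta^5\int g'^2=3\int g'^2=:I.$$
By the Bretagnolle–Huber inequality, every test between the two MDPs errs with probability at least $e^{-I}/4$ under one of them. Apply this to the test that selects the optimal action nearer to $\hat a$. ∎
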